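# LOWER BOUNDS FOR THE NUMBER OF DISCRETE LOCAL SOLUTIONS OF BOUNDARY SEMILINEAR ELLIPTIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tracking-type Neumann control problems for semilinear elliptic equations, discretized by linear finite elements and piecewise constant controls. Let $m$ be the number of nonpositive eigenvalues of the second derivative of the cost at a solution, restricted to the set where the first derivative vanishes. The nearby discrete stationary points embed in $\mathbb R^m$, with bi-Lipschitz constants independent of the mesh size $h$. We show that this dimension is optimal. For all $m\ge1$ and $\gamma<m$ we construct a problem of index $m$, with smooth data on an equilateral triangle, whose only stationary point satisfies the second order sufficient condition, but which has at least $h^{-\gamma}$ discrete local solutions on every sufficiently fine uniform mesh. Their mutual distances are at least $ch^3$, and no family so separated has more than $Ch^{-m}$ members. Within a model class, every strictly copositive indefinite second derivative permits growth of any order $\gamma<1$. In all the examples strict complementarity fails on an arc.

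**Key words.** Boundary control, semilinear elliptic equation, numerical approximation, second order conditions, spurious local minima

**AMS subject classifications.** 49K20, 49M25, 65N30, 90C26

**1. Introduction.** Casas, Mateos and Tröltzsch [7] proved that a local solution $\bar u$ of a semilinear Neumann control problem which satisfies the second order sufficient condition is approximated with order $h$ by discrete local solutions. The same condition isolates $\bar u$ among the stationary points of the continuous problem [8]. This paper examines how far the existence result [7, Theorem 4.5] can be improved towards a one-to-one correspondence between continuous and discrete solutions.

The sufficient condition concerns $J''(\bar u)$ on a cone. What matters here is its index $m$ on the linear span of that cone. We show that the discrete stationary points near $\bar u$ are determined, in a Lipschitz way, by $m$ linear functionals. Our main result, Theorem 6.4, shows that all $m$ dimensions can be used. Given $\gamma<m$, one fixed problem with $C^\infty$ data has at least $h^{-\gamma}$ discrete local solutions for all small $h$. They have different active sets, and all lie within $O(h^2)$ of $\bar u$. In particular, no polynomial in the number of unknowns bounds the number of local solutions for all problems covered by [7].

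Theorem 6.3 shows that, within a model class, loss of uniqueness is possible for every indefinite second derivative allowed by the sufficient condition. The lower bounds are proved on an equilateral triangle with its uniform meshes. The upper bound holds on convex polygons with quasi-uniform meshes, but it counts only points with a prescribed separation.

The construction has three steps. The finite element error of the adjoint state acts as a force of order $h^2$, which can be prescribed. We choose it so that the rescaled problem has an almost flat valley of dimension $m$. Along the valley the end points of the active set cross the mesh nodes, and this produces a lattice of wells.

Among related papers, [1] treats distributed controls, and higher convergence rates for Neumann controls are obtained in [5, 10, 12]. Under strict complementarity the sufficient condition gives coercivity on a subspace, so that $m=0$; see [6, Lemma 2.7]. Local uniqueness under such coercivity goes back to Robinson [13], and it is classical in nonlinear programming that without it a minimizer can split under perturbation. Hahnloser and Seung [9] showed that strictly copositive indefinite matrices yield several stable states for suitable inputs. The breaking of a continuum of equilibria by a lattice is known as Peierls–Nabarro pinning, and it occurs in threshold-linear networks [11]. We use both ideas. Here, however, the input cannot be chosen for each mesh: it must be the discretization error of a single smooth problem. Local minima caused by quadrature are studied in [2], whereas all our integrals are exact. We know of no published lower bound on the number of discrete local solutions in the setting of [7].

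**2. The Control Problem and Its Approximation.** Let $\Omega\subset\mathbb R^2$ be a convex polygon with boundary $\Gamma$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Gamma)$, and regard $L^2(E)$, $E\subset\Gamma$, as a subspace through extension by zero. For real $\alpha<\beta$ consider

$$\text{(P)}\qquad \min_{\alpha\le u\le\beta}\ J(u)=\frac12\int_\Omega(y_u-y_d)^2\,dx+\frac12\|u\|^2+(e,u),$$

$$-\Delta y_u+y_u+f(x,y_u)=0\ \text{ in }\Omega,\qquad \partial_\nu y_u=u\ \text{ on }\Gamma. \tag{2.1}$$

**(A)** The functions $y_d$, $e$ and $f$ are restrictions of $C^\infty$ functions, and $f_y\ge-1/2$.

These problems satisfy hypotheses (A1)–(A5) of [7]. On a quasi-uniform triangulation, let $Y_h$ be the continuous piecewise linear functions, $U_h$ the functions constant on each boundary edge, and $\Pi_h$ the $L^2(\Gamma)$ projection onto $U_h$. Replacing $y_u$ by its Galerkin approximation $y_h(u)\in Y_h$ defines $J_h$. Problem (P$_h$) is to minimize $J_h$ over $\{u\in U_h:\alpha\le u\le\beta\}$. An admissible control is *stationary* if it satisfies the first order variational inequality.

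Let $Sv$ and $TF$ solve the Neumann problem for $-\Delta+1$ with boundary datum $v$ and with source $F$, respectively, the other datum being zero. With the $H^1(\Omega)$ projection $R_h$ onto $Y_h$, put $S_h=R_hS$ and $T_h=R_hT$. The state and adjoint state satisfy

$$y_u=Su-Tf(y_u),\qquad \varphi_u=T\big[y_u-y_d-f_y(y_u)\varphi_u\big]. \tag{2.2}$$

If $y'_uv$ denotes the linearized state, then

$$J'(u)v=(u+e+\varphi_u,v),\qquad J''(u)v^2=\|v\|^2+\int_\Omega\big(1-\varphi_uf_{yy}(y_u)\big)(y_u'v)^2\,dx. \tag{2.3}$$

The same formulas hold for the discrete quantities. We write $d_h(u)=u+e+\varphi_h(u)$.

By [7, Theorem 4.3], weak convergence $u_h\rightharpoonup u$ in $L^2(\Gamma)$ implies $y_h(u_h)\to y_u$ and $\varphi_h(u_h)\to\varphi_u$ uniformly. Hence discrete states and adjoint states are uniformly bounded for bounded $\|u\|$. We also have

$$\|S-S_h\|_{L^2(\Gamma)\to L^\infty(\Omega)}\to0,\qquad \|T-T_h\|_{L^2(\Omega)\to L^\infty(\Omega)}\le Ch. \tag{2.4}$$

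The first relation follows from the case $f=0$. The second follows from $H^2$ regularity, the $L^2$ error estimate and an inverse inequality.

LEMMA 2.1. *The maps $u\mapsto\varphi_u$ and $u\mapsto\varphi_h(u)$ are smooth from $L^2(\Gamma)$ to $L^\infty(\Omega)$. Their derivatives of each order are bounded on bounded sets, uniformly in $h$.*

*Proof.* Smoothness follows from the implicit function theorem. Each derivative $w$ of $y_h$ or $\varphi_h$ solves an equation $w=T_h[F-f_y(y_h)w]+S_hv$, where $F$ involves derivatives already bounded by induction. Since $f_y\ge-1/2$, the function $w$ is bounded in $H^1(\Omega)$, and then in $L^\infty(\Omega)$ by (2.4). The continuous case is identical. □

**3. Second Order Conditions and an Upper Bound.** Let $\bar u$ be stationary for (P), and set

$$\bar d=\bar u+e+\varphi_{\bar u},\qquad \Gamma_0=\{x\in\Gamma:\bar d(x)=0\}.$$

The projection formula for $\bar u$ shows that $\bar d$ is continuous. The second order sufficient condition of [7] requires $J''(\bar u)v^2>0$ for all nonzero $v\in L^2(\Gamma_0)$ with $v\ge0$ where $\bar u=\alpha$ and $v\le0$ where $\bar u=\beta$.

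On $L^2(\Gamma_0)$ the form $J''(\bar u)$ is a compact perturbation of the identity. It has finitely many nonpositive eigenvalues, with orthonormal eigenfunctions $w_1,\dots,w_m$. We call $m$ the *index* of $\bar u$.

THEOREM 3.1. *There exist $\varepsilon,h_0,C>0$ such that, for $h<h_0$, any two stationary points $u,u'$ of (P$_h$) within $L^\infty$ distance $\varepsilon$ of $\bar u$ satisfy*

$$\|u-u'\|\le C\sum_{j=1}^m|(u-u',w_j)|. \tag{3.1}$$

*In particular, there is at most one such point if $m=0$. A family of such points with $\|u-\bar u\|\le D$ and mutual $L^2$ distances at least $r$ has at most $C(1+D/r)^m$ members.*

*Proof.* If (3.1) fails, there are $h_n\to0$ and stationary points $u_n\ne u_n'$, converging uniformly to $\bar u$, such that $v_n=(u_n-u_n')/\|u_n-u_n'\|$ converges weakly to some $v$ orthogonal to all $w_j$.

Both $d_{h_n}(u_n)$ and $d_{h_n}(u_n')$ tend uniformly to $\bar d$. Given $\tau>0$, for large $n$ the two controls therefore equal the same bound on each edge meeting $\{|\bar d|>\tau\}$. Thus $v\in L^2(\Gamma_0)$.

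Adding the two variational inequalities and using the mean value theorem gives $J_{h_n}''(\hat u_n)v_n^2\le0$ at an intermediate point $\hat u_n$. The corresponding linearized states converge to $y'_{\bar u}v$ weakly in $H^1(\Omega)$, hence strongly in $L^2(\Omega)$. By (2.3),

$$1-\|v\|^2+J''(\bar u)v^2\le0.$$

This is impossible for $v=0$. It is also impossible for $v\neq0$, because then $\|v\|\le1$ and $J''(\bar u)v^2>0$. The last assertion follows from (3.1) by comparing volumes in $\mathbb R^m$. □

**4. A Class of Problems on the Equilateral Triangle.** From now on $\Omega$ has vertices $(0,0)$, $(1,0)$, $(1/2,\sqrt3/2)$. It is divided into equilateral triangles of side $h$, with $1/h\in\mathbb N$. We identify the bottom side with $\Sigma=[0,1]$ and put $\Gamma_0=[1/4,3/4]$. We fix a smooth function $\bar d$ which vanishes on $\Gamma_0$ and is positive on the rest of $\Gamma$.

Let $\mathcal W$ be the group generated by the reflections in the sides of $\Omega$. Let $\mathcal S$ be the space of $\mathcal W$-invariant functions in $C^\infty(\mathbb R^2)$. These are periodic and have zero normal derivative on $\Gamma$.

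The Neumann Green function $G(x,p)$ of $-\Delta+1$ is the sum over $\mathcal W$ of the images of the exponentially decaying fundamental solution. It is positive, invariant in each variable, and analytic for $x\notin\mathcal Wp$. For $q\in C_c^\infty(\Omega)$ define

$$Kv=T(qSv)|_\Gamma,\qquad Q(v)=\|v\|^2-(Kv,v).$$

The operator $K$ has the kernel

$$k_q(x,x')=\int_\Omega q(p)G(x,p)G(x',p)\,dp,$$

which is smooth on $\Sigma\times\Sigma$. We call $q$ *admissible* if $Q$ is strictly copositive, that is, $Q(v)>0$ for all nonzero $v\ge0$ in $L^2(\Gamma_0)$.

A *realization* of an admissible $q$ is a problem (P) satisfying (A), with $\alpha=0$, such that:

1. $\bar u=0$ is its only stationary point, $J'(0)v=(\bar d,v)$, and $J''(0)v^2=Q(v)$.
2. For small $h$, every stationary point of (P$_h$) satisfies $\|u\|_{L^\infty(\Gamma)}\le Ch^2$.

Thus $\bar u$ is the unique global solution, and admissibility is precisely the second order sufficient condition.

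**4.1. Finite Element Expansions.** Error expansions on uniform meshes are classical [3]. We need the leading term explicitly.

LEMMA 4.1. *There is an integer $j$ such that $\|R_h\psi-\psi\|_{L^\infty(\Omega)}\le Ch^2\|\psi\|_{C^j}$ for all $\psi\in\mathcal S$. Uniformly on $\Sigma$,*

$$\Pi_h(R_h\psi-\psi)=\Pi_h(h^2\psi_1+h^4\psi_2)+O(h^6),\qquad \psi_1=\frac{\partial_1^2\psi}{12}+\frac{\psi-T\psi}{16}, \tag{4.1}$$

*where $\psi_2$ is smooth and independent of $h$. Every smooth function on $\Gamma_0$ equals $\psi_1|_{\Gamma_0}$ for some $\psi\in\mathcal S$.*

*Proof.* Extend the mesh to the plane. The periodic Ritz projection of $\psi$ is $\mathcal W$-invariant by uniqueness. Its restriction to $\Omega$ is $R_h\psi$, because the Galerkin equation at a boundary node splits into two or six equal parts.

Let $e_1,e_2,e_3$ be unit edge vectors with sum zero, and put $\theta_i=h\xi\cdot e_i$. Testing with a hat function shows that the periodic Ritz projection of $\exp(\mathrm i\xi\cdot x)$ is its nodal interpolant multiplied by

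$$r(h,\xi)=\frac{(1+|\xi|^2)\prod_i\dfrac{\sin(\theta_i/2)}{\theta_i/2}}{\dfrac{8}{3h^2}\sum_i\sin^2(\theta_i/2)+\dfrac12+\dfrac16\sum_i\cos\theta_i}.$$

Since $\sum\theta_i=0$, we have $\sum\cos\theta_i\ge-3/2$, so the denominator is at least $1/4$. Hence $r$ is smooth and even in $h$, and each $h$-derivative is bounded by a polynomial in $|\xi|$. From $\sum\theta_i^2=\frac32h^2|\xi|^2$ and $\sum\theta_i^4=\frac98h^4|\xi|^4$ we get

$$r(h,\xi)=1+\frac{h^2|\xi|^2}{16(1+|\xi|^2)}+h^4r_4(\xi)+O\big(h^6(1+|\xi|)^C\big).$$

Summing the Fourier series, $R_h\psi$ is, up to $O(h^6)$, the interpolant of $\psi+h^2(\psi-T\psi)/16+h^4\tilde\psi$ with $\tilde\psi$ smooth. This gives the first estimate. By the Euler–Maclaurin formula, the edge mean of the interpolant of a smooth $w$ is $\Pi_h(w+h^2w''/12-h^4w''''/720)+O(h^6)$. This gives (4.1).

For the last assertion, solve an ordinary differential equation to find $\eta\in C_c^\infty(1/5,4/5)$ such that $\eta''/12+\eta/16$ is the prescribed function on $\Gamma_0$. Let $\chi$ be a cutoff with small support, equal to one near zero. The function $w=-\frac12\eta(x_1)x_2^2\chi(x_2)$ extends by reflection to an element of $\mathcal S$. For $\psi=w-\Delta w$ we have $T\psi=w=0$ and $\psi=\eta$ on $\Gamma_0$. □

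LEMMA 4.2. *The operator $K_hv=T_h(qS_hv)|_\Gamma$ satisfies $\|(K_h-K)v\|_{L^\infty(\Gamma)}\le C_qh^2\|v\|$.*

*Proof.* The kernel of $K_h$ is obtained from $k_q$ by replacing $G$ with the discrete Green function $G_h$. For $x\in\Gamma$ set $\delta_x=G_h(x,\cdot)-G(x,\cdot)$. Then

$$\int_\Omega F\delta_x\,dp=(R_hTF-TF)(x).$$

By (2.4), $\|\delta_x\|_{L^2(\Omega)}\le Ch$, so $\int q\delta_x\delta_{x'}=O(h^2)$. The functions $T(qG(x',\cdot))$, $x'\in\Gamma$, belong to $\mathcal S$ and are bounded in every $C^j$. Lemma 4.1 therefore gives $\int qG(x',\cdot)\delta_x=O(h^2)$. Thus the two kernels differ uniformly by $O(h^2)$. □

**4.2. The Data.** Let $q$ be admissible, $\psi\in\mathcal S$ and $c_3\in C_c^\infty(\Omega)$. Choose a constant $\kappa$, depending only on $\psi$, so large that $\bar\varphi=\kappa+\psi$ is positive and $|R_h\psi-\psi|\le h^2\bar\varphi$ for all $h$. Define

$$y_d=\Delta\bar\varphi-\bar\varphi,\qquad e=\bar d-\bar\varphi,\qquad f=c_2y^2+c_3y^3+c_5y^5,\qquad c_2=\frac{1+q}{2\bar\varphi}. \tag{4.2}$$

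The constant $c_5$ is taken so large that $f_y\ge-1/2$.

LEMMA 4.3. *Uniformly on $\Gamma$, and for $v$ in bounded subsets of $L^2(\Gamma)$,*

$$d_h(h^2v)=\bar d+(R_h\psi-\psi)+h^2(v-Kv)+h^4\big(L_hv+N(v)+o(1)\big). \tag{4.3}$$

*Here $\|L_hv\|_{L^\infty(\Gamma)}\le C_q\|v\|$, with $C_q$ depending only on $q$, and*

$$N(v)=N_0(v)-3T\big[c_3\bar\varphi(Sv)^2\big], \tag{4.4}$$

*where $N_0:L^2(\Gamma)\to L^\infty(\Gamma)$ is a continuous quadratic map independent of $c_3$ and $c_5$. For $\alpha=0$ and small $\beta>0$, the data (4.2) give a realization of $q$.*

*Proof.* At $u=0$ the continuous and discrete states vanish. The adjoint states are $\bar\varphi$ and $R_h\bar\varphi=\kappa+R_h\psi$. Hence $J'(0)$ and $J''(0)$ have the required form. Differentiating the discrete version of (2.2) gives, on $\Gamma$,

$$\varphi_h'(0)v=T_h[(1-2c_2R_h\bar\varphi)S_hv]=-K_hv-T_h\Big[(1+q)\frac{R_h\psi-\psi}{\bar\varphi}S_hv\Big].$$

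By Lemma 4.2 and the choice of $\kappa$, this is $-Kv+h^2L_hv$ with the stated bound. The quadratic Taylor term of $\varphi_u$ at zero is

$$N(v)=T\big[qT(c_2(Sv)^2)+2c_2(Sv)T(qSv)-3c_3\bar\varphi(Sv)^2\big].$$

The quadratic term of $\varphi_h$ converges to it, uniformly on bounded sets, by (2.4). Lemma 2.1 controls the remainder, which proves (4.3). It also gives, in operator norm and for bounded $\|u\|$,

$$J_h''(u)=Q+O(h^2+\|u\|). \tag{4.5}$$

Next, there are $C_1,\delta>0$ such that $Q(v)+C_1(\bar dv,v)\ge\delta\|v\|^2$ for all $v\ge0$ in $L^2(\Gamma)$. Otherwise a normalized sequence has a weak limit $v\ge0$ in $L^2(\Gamma_0)$ with $1-\|v\|^2+Q(v)\le0$, which contradicts admissibility.

For $0\le u\le\beta\le1/C_1$ we have $(\bar d,u)\ge C_1(\bar du,u)$. Thus, for small $\beta$ and $h$, Taylor expansion yields

$$J'(u)u\ge\tfrac\delta2\|u\|^2,\qquad J_h'(u)u\ge\tfrac\delta2\|u\|^2-Ch^2\|u\|.$$

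At stationary points the left-hand sides are nonpositive. So $u=0$ for (P), and $\|u\|\le Ch^2$ for (P$_h$). On an edge where $u>0$ we have $\Pi_hd_h(u)\le0$, whence $u\le\|\varphi_h(u)-\bar\varphi\|_{L^\infty}\le Ch^2$. □

**5. Degenerate Directions.** Let $I$ be a finite union of open intervals whose closures are disjoint and lie in the interior of $\Gamma_0$. Denote the end points by $x_1,\dots,x_M$, in any order. For integers $\mu\ge1$ and $\ell\ge4$, we call $I$ a *$(\mu,\ell)$-configuration* for $q$ if the following three conditions hold.

**(C1)** $Q\ge0$ on $L^2(I)$, with a kernel of dimension $\mu$.

In this case there is a smooth $z:\Gamma_0\to\mathbb R^\mu$ such that $z=K(1_Iz)$ and the components of $1_Iz$ form an orthonormal basis of the kernel. Put $a_i=z(x_i)$.

**(C2)** The vectors $a_1,\dots,a_\mu$ form a basis of $\mathbb R^\mu$.

**(C3)** For $3\le j\le\ell$, the polynomials $(a_i\cdot t)^j$, $i>\mu$, span the homogeneous polynomials of degree $j$ in $t\in\mathbb R^\mu$. Moreover, $\sum_{i>\mu}\omega_i(a_i\cdot t)^3\equiv0$ for some $\omega_i>0$.

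Conditions (C2) and (C3) persist under small changes of the $a_i$, since the spanning property allows the weights to be corrected.

**5.1. Existence of Configurations.**

LEMMA 5.1. *If $q$ is admissible and $Q$ takes a negative value on $L^2(\Gamma_0)$, then $q$ has a $(1,\ell)$-configuration for every $\ell\ge4$.*

*Proof.* For measurable $\theta:\Gamma_0\to[0,1]$ let $\lambda(\theta)$ be the top of the spectrum of $\sqrt\theta K\sqrt\theta$ on $L^2(\Gamma_0)$. The nonzero eigenvalues, with their multiplicities, are those of $w\mapsto K(\theta w)$ on $C^1(\Gamma_0)$. By the Arzelà–Ascoli theorem, weak* convergence of $\theta$ implies norm convergence of the latter operators.

By hypothesis $\lambda(1)>1$. Let $\phi_i$ be an orthonormal basis of its eigenspace, and let $E$ be a short interval around a point where they do not all vanish. The matrix $|E|^{-1}\int_E\phi_i\phi_j$ is close to a matrix of rank one, so its largest eigenvalue is simple. By first order perturbation theory, $\lambda(\theta)$ is simple and greater than one for $\theta=(1+\delta1_E)/(1+\delta)$ with small $\delta>0$.

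Let $K(\theta z^*)=\lambda(\theta)z^*$ with $z^*\neq0$. Since $Q(\theta z^*)=\int\theta(\theta-\lambda(\theta))(z^*)^2<0$, admissibility forces $z^*$ to change sign.

Divide $\Gamma_0$ into $n$ equal cells. For $0<\tau<1$, let $I_{n,\tau}$ consist of the open intervals concentric with the cells and of lengths $\tau\int_{\rm cell}\theta$. Their indicators converge weakly* to $\tau\theta$, uniformly in $\tau$. For large $n$, the intermediate value theorem gives $\tau_n\to1/\lambda(\theta)$ such that $\lambda(1_{I_{n,\tau_n}})=1$. This eigenvalue is simple, and its suitably normalized eigenfunction tends uniformly to $z^*$. The eigenfunction is therefore positive at two end points and negative at another. This gives (C1)–(C3) with $\mu=1$. □

For higher multiplicity we need the map $q\mapsto k_q$ to have dense range. This map is a partial-data analogue of the linearization introduced by Calderón [4].

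LEMMA 5.2. *The space $X_0=\{k_q:q\in C_c^\infty(\Omega)\}$ is dense in the space $X$ of symmetric continuous functions on $\Gamma_0\times\Gamma_0$.*

*Proof.* Let a symmetric measure $\pi$ annihilate $X_0$, and put

$$U(p,p')=\iint G(x,p)G(x',p')\,d\pi(x,x').$$

Then $U(p,p)=0$ in $\Omega$. Near $p=p'=(1/8,0)$ the function $U$ is symmetric and analytic. In each variable it solves $\Delta U=U$ and is even across $\Sigma$.

Suppose its Taylor series there is nonzero. Its homogeneous part of lowest degree $n$ is harmonic and even in each variable. In centered complex coordinates this part has the form

$$\sum_{j=0}^nb_j\operatorname{Re}(p^j)\operatorname{Re}(p'^{\,n-j}),\qquad b_j=b_{n-j}.$$

Restriction to the diagonal gives $\sum_jb_j(\cos n\vartheta+\cos(n-2j)\vartheta)\equiv0$. The frequencies below $n$ show that $b_j=0$ for $0<j<n$. Then $b_0=b_n=0$, a contradiction.

By analyticity, $U=0$ in $\Omega\times\Omega$. Hence $\iint TF(x)\,TF'(x')\,d\pi=0$ for all bounded $F,F'$. Every smooth function on $\Gamma_0$ is the trace of some $w\in\mathcal S$, and $w=T(w-\Delta w)$. Thus $\pi=0$. □

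LEMMA 5.3. *For all $m\ge1$ and $\ell\ge4$ there is an admissible $q$ with an $(m,\ell)$-configuration such that $Q$ has exactly $m$ nonpositive eigenvalues on $L^2(\Gamma_0)$.*

*Proof.* Powers of linear forms span the homogeneous polynomials. So there are vectors $a_1^0,\dots,a_M^0\in\mathbb R^m$ satisfying (C2) and (C3): take those with $i>m$ in opposite pairs, and add the zero vector if needed to make $M$ even. Take any $I$ as above with $M$ end points. There is a continuous $\zeta:\Gamma_0\to\mathbb R^m$ with

$$\zeta(x_i)=a_i^0,\qquad \int_I\zeta\zeta^T=\mathrm{Id},\qquad \int_{\Gamma_0}(t\cdot\zeta)_+^2\le\tfrac23|t|^2\quad\forall t\in\mathbb R^m.$$

Indeed, start with $m$ orthonormal continuous functions supported inside one interval of $I$ and odd about its midpoint. For these the last integral is $|t|^2/2$. Add narrow spikes at the $x_i$, and restore orthonormality by multiplying the original functions by a matrix close to the identity.

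Put $k^0(x,x')=\zeta(x)\cdot\zeta(x')$. For small $\rho\in X$, let $\rho_I$ be the integral operator with kernel $\rho$ on $L^2(I)$, and define

$$\hat z=(\mathrm{Id}-\rho_I)^{-1}\zeta,\qquad \mathcal M(\rho)=\int_I\zeta\hat z^T.$$

Then $\mathcal M(0)=\mathrm{Id}$, and $\mathcal M'(0)$ maps $X$ onto the symmetric matrices. By Lemma 5.2 it is bijective on some finite dimensional subspace $X_1\subset X_0$, and there are arbitrarily small $\rho_0\in X_0-k^0$. The implicit function theorem gives a small $\rho_1\in X_1$ such that $\rho=\rho_0+\rho_1$ satisfies $\mathcal M(\rho)=\mathrm{Id}$. Choose $q$ with $k_q=k^0+\rho$.

The components of $\hat z$ are now orthonormal for the product $\langle v,w\rangle=((\mathrm{Id}-\rho_I)v,w)$. On $L^2(I)$ we have $Q(v)=\langle v,v\rangle-|\langle\hat z,v\rangle|^2$, so Bessel's inequality gives (C1). For small $\rho$ we can take $z$ uniformly close to $\zeta$, which gives (C2) and (C3).

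For $v\ge0$ in $L^2(\Gamma_0)$ we have $|(\zeta,v)|^2\le\frac23\|v\|^2$, so $q$ is admissible when $\rho$ is small. Finally, $Q$ vanishes on an $m$-dimensional space and is positive definite on the orthogonal complement of the components of $\zeta$. Hence it has exactly $m$ nonpositive eigenvalues. □

**5.2. An Almost Flat Valley.** Fix a $(\mu,\ell)$-configuration. On $L^2(\Gamma_0)$ define

$$Bv=Kv-z\cdot(z,v).$$

This operator has a smooth symmetric kernel, and $B(1_Iz)=0$. By (C1) and compactness, $\mathrm{Id}-B$ is coercive on $L^2(I)$. It remains coercive on $L^2(I')$ for a small open neighborhood $I'$ of $\bar I$, with closure in the interior of $\Gamma_0$.

A *profile* is a function $s_0\in C^\infty(\Gamma_0)$ which is positive on $I$, negative outside $\bar I$, and has slopes $\Lambda_i=|s_0'(x_i)|>0$. Write $\varepsilon_i=\operatorname{sign}s_0'(x_i)$ and $v_0=(s_0)_+$. For small $t\in\mathbb R^\mu$ consider the equation

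$$\sigma=z\cdot t+B\big[(s_0+\sigma)_+-v_0\big]. \tag{5.1}$$

The zeros of $s_0+\sigma$ are $C^\ell$ functions of small $\sigma\in C^\ell(\Gamma_0)$. Hence the right-hand side is a $C^\ell$ map into $C^\ell(\Gamma_0)$. The linearization $\mathrm{Id}-B1_I$ is injective by coercivity, and therefore invertible on $C^\ell(\Gamma_0)$ and on $C(\Gamma_0)$. Thus (5.1) has a $C^\ell$ branch of solutions $\sigma_t=z\cdot t+O(|t|^2)$. We set

$$s_t=s_0+\sigma_t,\qquad v_t=(s_t)_+,\qquad H(t)=t-(z,v_t-v_0).$$

The zeros $\xi_i(t)$ of $s_t$ satisfy

$$\xi_i(0)=x_i,\qquad \nabla\xi_i(t)=-\varepsilon_ia_i/\Lambda_i+O(|t|). \tag{5.2}$$

LEMMA 5.4. *For every sufficiently large $\Lambda$ there is a profile with $|s_0|\le1$, $\Lambda_i=\Lambda$ for $i\le\mu$, $\Lambda_i\le2/\omega_i$ for $i>\mu$, and $H(t)=O(|t|^\ell)$.*

*Proof.* With $\chi_t$ the indicator of $\{s_t>0\}$, the matrix

$$H'(t)=\mathrm{Id}-\big(z,\chi_t(\mathrm{Id}-B\chi_t)^{-1}z^T\big)$$

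is symmetric. Each homogeneous Taylor term of $H$ is therefore the gradient of a homogeneous polynomial.

Put $\Phi(\sigma)=(s_0+\sigma)_+-v_0-1_I\sigma$. Then (5.1) reads

$$(\mathrm{Id}-B1_I)\sigma=z\cdot t+B\Phi(\sigma). \tag{5.3}$$

Testing with $1_Iz$ gives $(1_Iz,\sigma_t)=t$, so $H(t)=-(z,\Phi(\sigma_t))$. For smooth $w$,

$$(w,\Phi(\sigma_t))=\sum_i\varepsilon_i\int_{\xi_i(t)}^{x_i}(s_0+\sigma_t)\,w\,dx. \tag{5.4}$$

In particular,

$$H(t)=-\sum_{i=1}^M\frac{(a_i\cdot t)^2}{2\Lambda_i}\,a_i+O(|t|^3).$$

Take $\Lambda_i=\Lambda$ for $i\le\mu$. By (C3), the quadratic term vanishes for suitable $1/\Lambda_i=\omega_i+O(1/\Lambda)$, $i>\mu$.

Suppose now that $H(t)=O(|t|^{j+1})$, where $2\le j\le\ell-2$. Pass to a profile $\tilde s_0$ equal to $s_0+\gamma_i(x-x_i)^j$ near $x_i$, with $\gamma_i=0$ for $i\le\mu$. The zeros of $\tilde s_0+\sigma_t$ differ from $\xi_i(t)$ by $O(|t|^j)$. This shift contributes $O(|t|^{2j})$ to the integrals in (5.4). Since $2j\ge j+2$,

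$$(w,\tilde\Phi(\sigma_t)-\Phi(\sigma_t))=-\sum_i\frac{\varepsilon_i\gamma_i}{j+1}\,w(x_i)(\xi_i(t)-x_i)^{j+1}+O(|t|^{j+2}).$$

On a ball of radius $O(|t|)$ about zero, $\tilde\Phi$ is Lipschitz from $L^\infty$ to $L^1$ with constant $O(|t|)$, because its values are supported where $|\tilde s_0|\le C|t|$. Thus (5.3) gives $\|\tilde\sigma_t-\sigma_t\|_{L^\infty}=O(|t|^{j+1})$. Together with (5.2), this yields

$$\tilde H(t)-H(t)=\sum_{i>\mu}b_i\gamma_i(a_i\cdot t)^{j+1}a_i+O(|t|^{j+2}),$$

with nonzero $b_i$ independent of the $\gamma_i$. By (C3) in degree $j+2$, we can choose the $\gamma_i$ so that $\tilde H(t)=O(|t|^{j+2})$. Induction gives the required order.

For small $\sigma$, the function $\Phi(\sigma)$ depends only on the germs of the profile at the $x_i$. We may therefore multiply $s_0$ by a positive smooth function, equal to one near these points, to achieve $|s_0|\le1$. □

**6. Lower Bounds.** The wells come from the periodic term in the following formula. Let $I_h'$ be the union of the edges contained in $I'$. Put $\tilde v_t=(\Pi_hs_t)_+$ on $I_h'$ and $\tilde v_t=0$ elsewhere.

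LEMMA 6.1. *Uniformly for small $t$ and for $w$ in bounded subsets of $C^2(\Gamma_0)$,*

$$(w,\tilde v_t-v_t)=-\frac{h^2}{12}\int_{\{s_t>0\}}s_t'w'\,dx-\frac{h^2}2\sum_{i=1}^M|s_t'(\xi_i)|\,w(\xi_i)\operatorname{dist}(\xi_i/h,\mathbb Z)^2+O(h^3).$$

*Proof.* An edge on which $s_t>0$ contributes $-\frac{h^2}{12}\int s_t'w'+O(h^4)$. An edge on which $s_t<0$ contributes nothing.

On an edge containing $\xi_i$, replace $s_t$ by its tangent at $\xi_i$ and $w$ by $w(\xi_i)$. The error is $O(h^3)$. It remains to observe that, for $0\le\theta\le1$,

$$\Big(\int_0^1(x-\theta)\,dx\Big)_+-\int_0^1(x-\theta)_+\,dx=-\tfrac12\min\{\theta,1-\theta\}^2.\qquad\square$$

PROPOSITION 6.2. *Let an admissible $q$ have a $(\mu,\ell)$-configuration. Then there are a realization of $q$ and $c>0$ such that, for all small $h$, (P$_h$) has at least $ch^{-\mu(1-3/\ell)}$ local solutions with different active sets and mutual $L^2$ distances at least $ch^3$.*

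*Proof. Step 1: choice of the data.* Let $\Lambda$ be large. Its size, specified in Step 4, depends only on $q$ and the configuration. Take $s_0$ from Lemma 5.4. By Lemma 4.1, choose $\psi$ with

$$\psi_1=Kv_0-s_0\quad\text{on }\Gamma_0. \tag{6.1}$$

Fix $\kappa$ as in §4.2, and consider the vector

$$b=\frac1{12}\int_Is_0'z'\,dx+\big(1_Iz,\psi_2+N(v_0)\big)\in\mathbb R^\mu.$$

By (4.4), it depends on $c_3$ only through the term $-3\int_\Omega c_3\bar\varphi(Sv_0)^2S(1_Iz)\,dx$. Here $\bar\varphi(Sv_0)^2>0$. The components of $S(1_Iz)$ are linearly independent because $S$ is injective. We can therefore choose $c_3\in C_c^\infty(\Omega)$ so that

$$b=-\frac\Lambda{16}\sum_{i\le\mu}a_i. \tag{6.2}$$

Finally, choose $c_5$ and $\beta$ as in §4.2. None of these choices depends on $h$. Below, $h\to0$ and all estimates are uniform for $|t|\le h^{3/\ell}$.

*Step 2: reduction to $\mu$ variables.* Let

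$$V_h=\{v\in U_h:0\le v\le2,\ v=0\text{ outside }I_h'\},$$

$$E_h(v,t)=h^{-4}J_h(h^2v)+\tfrac12|(z,v-v_0)-t|^2.$$

By (4.5), the Hessian in $v$ is $\mathrm{Id}-B+O(h^2)$. Hence $E_h(\cdot,t)$ is strongly convex on $V_h$, uniformly in $h$. Denote its minimizer by $v_h(t)$ and its minimum by $F_h(t)$. Since $V_h$ is compact and the minimizer is unique, $F_h$ is of class $C^1$, with

$$\nabla F_h(t)=t-(z,v_h(t)-v_0)=H(t)-(z,v_h(t)-v_t). \tag{6.3}$$

By (4.1), (4.3), (5.1) and (6.1), the gradient of $E_h(\cdot,t)$ on $I_h'$ is

$$\Pi_h\big[v-s_t-B(v-v_t)+h^2p_h(v)\big],\qquad p_h(v)=\psi_2+L_hv+N(v)+o(1). \tag{6.4}$$

*Step 3: expansion of $\nabla F_h$.* Lemma 6.1, applied to the kernel of $B$, gives $B(\tilde v_t-v_t)=O(h^2)$ uniformly. Also $(\tilde v_t-s_t,v-\tilde v_t)\ge0$ for all $v\in V_h$. So $\tilde v_t$ satisfies the variational inequality for $v_h(t)$ up to a perturbation $O(h^2)$ of the gradient. Strong convexity gives $\|v_h(t)-\tilde v_t\|=O(h^2)$.

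It follows that $\eta=B(v_h(t)-v_t)-h^2p_h(v_h(t))$ is uniformly $O(h^2)$. Since $s_t\le1+o(1)$, the bound $2$ is inactive, and (6.4) gives

$$v_h(t)=\big(\Pi_h(s_t+\eta)\big)_+\quad\text{on }I_h'. \tag{6.5}$$

Thus $v_h(t)-\tilde v_t$ is uniformly $O(h^2)$, and it equals $1_I\Pi_h\eta$ outside a set of measure $O(h+|t|)$. Using the symmetry of $B$ and $B(1_Iz)=0$, we obtain

$$(z,v_h(t)-\tilde v_t)=(1_Iz,\eta)+o(h^2)=-h^2\big(1_Iz,p_h(v_h(t))\big)+o(h^2).$$

Moreover, $H(t)=O(h^3)$ and $v_h(t)\to v_0$ uniformly. Inserting these facts and Lemma 6.1 in (6.3) gives

$$h^{-2}\nabla F_h(t)=\frac12\sum_{i=1}^M\Lambda_i\operatorname{dist}(\xi_i(t)/h,\mathbb Z)^2a_i+b+\big(1_Iz,L_hv_h(t)\big)+o(1). \tag{6.6}$$

*Step 4: the wells.* The terms of (6.6) with $i>\mu$, and the term containing $L_h$, are bounded by a constant depending only on $q$ and the configuration. By (C2) and (5.2), $\xi_1,\dots,\xi_\mu$ are coordinates near $t=0$, and $a_i=-\varepsilon_i\Lambda\nabla\xi_i(t)+o(1)$ for $i\le\mu$. In these coordinates, (6.2) and (6.6) become

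$$\frac{\partial F_h}{\partial\xi_i}=-\varepsilon_ih^2\Lambda^2\Big[\frac12\operatorname{dist}(\xi_i/h,\mathbb Z)^2-\frac1{16}+r_i\Big],\qquad |r_i|\le\frac{C_0}\Lambda+o(1). \tag{6.7}$$

The constant $C_0$ depends only on $q$ and the configuration. We take $\Lambda\ge64C_0$ in Step 1, so that $|r_i|\le1/32$ for small $h$. The bracket is then negative when $\xi_i/h\in\mathbb Z$ and positive when $\xi_i/h\in\frac12+\mathbb Z$.

For $n\in\mathbb Z^\mu$, consider the closed box in which each $\xi_i$ lies between $hn_i$ and $h(n_i-\varepsilon_i/2)$. The region $|t|\le h^{3/\ell}$ contains at least $ch^{-\mu(1-3/\ell)}$ of these boxes. On every face of such a box the outward derivative of $F_h$ is positive. Hence $F_h$ has a local minimizer $t^n$ in its interior.

Put $v^n=v_h(t^n)$. By (6.3), $t^n=(z,v^n-v_0)$. Different boxes are at distance at least $h/2$, so $\|v^n-v^{n'}\|\ge ch$ for $n\neq n'$.

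At $t^n$ the bracket in (6.7) vanishes, which implies $|\xi_i/h-n_i|\le\sqrt3/4<1/2$. By (6.5), the end point of the support of $v^n$ near $x_i$ is therefore the node $hn_i$. Thus the active sets are different.

*Step 5: local optimality.* For $v\in V_h$ near $v^n$, put $t=(z,v-v_0)$. Then

$$h^{-4}J_h(h^2v)=E_h(v,t)\ge F_h(t)\ge F_h(t^n)=h^{-4}J_h(h^2v^n).$$

Since $v^n<2$ and $2h^2<\beta$, the control $u^n=h^2v^n$ is locally optimal among the admissible discrete controls vanishing outside $I_h'$.

It remains to show that $\Pi_hd_h(u^n)>0$ on all other edges. On $\Sigma\setminus I_h'$, (4.1) and (4.3) give

$$h^{-2}\Pi_hd_h(u^n)=\Pi_h\big[h^{-2}\bar d+\psi_1-Kv_0\big]+o(1).$$

On the compact set $\Gamma_0\setminus I'$ we have $\psi_1-Kv_0=-s_0>0$. This proves positivity on a fixed neighborhood of that set. The remaining edges stay at a fixed distance from $\Gamma_0$, and there $d_h(u^n)=\bar d+O(h^2)>0$.

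By continuity, these partial derivatives of $J_h$ remain positive near $u^n$. Setting the corresponding components of a nearby admissible control to zero therefore does not increase its cost. Hence $u^n$ is a local solution of (P$_h$). □

We can now draw the two conclusions. Recall that $\Omega$ is the equilateral triangle with its uniform meshes.

THEOREM 6.3. *Let $q\in C_c^\infty(\Omega)$ be admissible.*

1. *If $Q$ is positive definite on $L^2(\Gamma_0)$, then for every realization of $q$, problem (P$_h$) has exactly one stationary point for all small $h$.*
2. *If $Q$ takes a negative value on $L^2(\Gamma_0)$, then for every $\gamma<1$ there is a realization of $q$ for which (P$_h$) has at least $h^{-\gamma}$ local solutions for all small $h$.*

*Proof.* Problem (P$_h$) has a global solution, and all its stationary points tend uniformly to zero. The first assertion thus follows from Theorem 3.1. For the second, apply Lemma 5.1 and Proposition 6.2 with $1-3/\ell>\gamma$. □

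THEOREM 6.4. *For every integer $m\ge1$ and every $\gamma<m$ there are a problem (P) on the equilateral triangle, satisfying (A), and constants $c,C,h_0>0$ with the following properties.*

1. *Problem (P) has exactly one stationary point $\bar u$. It satisfies the second order sufficient condition and has index $m$.*
2. *On every uniform mesh with $h<h_0$, all stationary points of (P$_h$) satisfy $\|u-\bar u\|_{L^\infty(\Gamma)}\le Ch^2$.*
3. *On each of these meshes, (P$_h$) has at least $h^{-\gamma}$ local solutions with different active sets and mutual $L^2$ distances at least $ch^3$.*
4. *Every family of stationary points of (P$_h$) with that separation has at most $Ch^{-m}$ members.*

*Consequently, the exponent $m$ in Theorem 3.1 cannot be replaced by any smaller number.*

*Proof.* Choose $\ell\ge4$ with $m(1-3/\ell)>\gamma$. Take $q$ from Lemma 5.3 and its realization from Proposition 6.2. This gives the first three assertions. The fourth is Theorem 3.1 with $D=Ch^2$ and $r=ch^3$. If that theorem held with an exponent $m'<m$, the third assertion would fail for $m'<\gamma<m$. □

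REMARK 6.5. The problems constructed depend on $\gamma$, and we do not claim that $\gamma=m$ is attained. We prove no upper bound on the number of local solutions without a separation condition when $m\geq1$. Theorem 6.3 leaves open the case in which $Q$ is positive semidefinite with a nontrivial kernel.
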